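# The Price of Learning a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

### An Exact Threshold for Online Meta Learning in Linear Regression

## Abstract

A meta-learner that adapts a Gaussian Mean Field prior to a stream of tasks would naturally minimise a variational objective built on the Kullback-Leibler divergence. This objective is not convex in the prior. Meunier (2020) replaced the divergence by a convex regulariser whose penalty is linear in the prior variances. He asked whether a better regulariser exists, or whether the divergence can be used in spite of its non-convexity.

We study both questions for linear regression with the square loss and bounded data. The prior is chosen before each task and the temperature is one. There are $T$ tasks of size $n$ in dimension $d$, and we allow an additive overhead $\mathrm{poly}(d)\,T^{1-\gamma}$. If the benchmark priors have variances at most $\kappa/n$, a reweighted version of Meunier's regulariser competes with the best Kullback-Leibler objective up to the factor

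$$\rho(\kappa)=\sqrt{\frac{\kappa}{\log(1+\kappa)}}.$$

We prove that **this factor is exactly optimal**. Fix a rational $\kappa$ and a smaller factor, and let $n$ be large enough. Unless NP = RP, no polynomial-time meta-learner achieves that factor, even if it may output any samplable prior. Unconditionally, no deterministic meta-learner with Gaussian priors achieves it. In the same sense, the linear penalty is the smallest attainable one among non-decreasing coordinate-wise penalties that vanish at zero.

On streams of two-sparse tasks where the best prior pays $O(\log n)$ per task, the optimal polynomial-time cost is $(2+o(1))\sqrt n$, again unless NP = RP. For Gaussian priors, a gap between $\log n$ and $\sqrt n$ persists for posterior mean predictions with a learned learning rate.

## Mathematical Notations and Abbreviations

| Symbol | Meaning |
|---|---|
| $[d]$, $1_S$ | the set $\{1,\dots,d\}$, the indicator vector of $S$ |
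| $L_t(w)$ | total square loss of $w$ on task $t$ |
| $h_{t,j}$ | squared norm of column $j$ in task $t$ |
| $\mathcal L_t(\pi)$ | meta loss of the prior $\pi$ |
| $\mathcal L^{MF}_t,\ \mathcal C_t,\ \mathcal B_t$ | Mean Field objective, its convex substitute, general benchmark |
| KL, VI | Kullback-Leibler divergence, Variational Inference |
| RP | randomised polynomial time with one-sided error |

# Chapter 1. Introduction

In **Online-Within-Online** Meta Learning, a meta algorithm tunes a within-task algorithm along a stream of tasks (Alquier et al., 2017; Denevi et al., 2019). When the within-task algorithm is Bayesian, the object to tune is the **prior**. Meunier (2020) proposed to learn the mean $\mu$ and the coordinate-wise variances $v$ of a Gaussian prior by gradient descent on a variational objective. His analysis needs a jointly convex regulariser, which the Gaussian KL divergence is not. He therefore used $\sum_j\{(m_j-\mu_j)^2/(2v_j)+v_j\}$, and left open whether this choice could be improved or avoided.

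Later guarantees are of two kinds. With convex meta objectives, Khodak et al. (2019) and Meunier and Alquier (2021) give efficient algorithms whose regret per task is of order $\sqrt n$ times the dispersion of the tasks. For Lipschitz losses this order is optimal (Cesa-Bianchi et al., 2022). Under a Bernstein condition, on the other hand, Riou et al. (2023) learn Gaussian priors through the KL objective itself and obtain fast statistical rates, which correspond to a logarithmic cost per task. These results do not say whether the benefit of the KL objective is available in polynomial time.

For the square loss, learning $v$ is also known as Automatic Relevance Determination (Tipping, 2001). Its non-convexity is well documented (Wipf and Nagarajan, 2008; Duan, 2026), and so are its convex relatives (Argyriou et al., 2008; Nickisch and Seeger, 2011). Its noiseless limit selects a sparsest solution (Wipf and Rao, 2004), which is NP-hard to find (Natarajan, 1995). The closest lower bounds we know are those of Zhang et al. (2014), Foster et al. (2015) and Chen et al. (2019). They concern a single task, and algorithms that must return a sparse vector or minimise a concave penalty. To our knowledge, the best approximation factor for the variational objective was not known.

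We determine this factor for linear regression, at unit temperature and for large enough $n$. More generally, consider the benchmark made of $a\ge1$ times the optimal ridge loss, plus a non-decreasing penalty $\frac12f(v_jh_j)$ for each coordinate, with $f(0)=0$. Assuming NP ≠ RP, it can be attained in polynomial time **if and only if $af(u)\ge u$** on the range $[0,\kappa]$ of $v_jh_j$. The same criterion holds unconditionally for deterministic meta-learners with Gaussian priors. The KL benchmark has $f(u)=a\log(1+u)$, which gives the threshold $a=\rho(\kappa)$.

The positive half is a routine variant of Meunier's algorithm. Our contribution is the matching lower bound. Its computational version allows any prior that can be sampled, such as a mixture or a deep generative model, and grants exact inference within each task for free. It does require the prior to be fixed before the inputs of the task are seen, as in Meunier's protocol.

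## 1.1 Notations for the Meta Learning of Priors

**Tasks.** A task $Z=(x_i,y_i)_{i=1}^n$ has rational entries, with $x_i\in[-1,1]^d$ and $y_i\in[-2,2]$. We write $X$ for its design matrix, $y$ for its label vector, and

$$\ell_i(w)=\tfrac12(y_i-\langle x_i,w\rangle)^2,\qquad L(w)=\sum_{i=1}^n\ell_i(w),\qquad h_j=\sum_{i=1}^n x_{i,j}^2\le n .$$

An index $t$ or $Z$ specifies the task when needed.

**Meta loss.** The meta-learner knows $T$. At step $t$ it uses $Z_1,\dots,Z_{t-1}$ to choose a prior $\pi_t$ on $\mathbb R^d$, and pays $\mathcal L_t(\pi_t)$, where

$$\mathcal L(\pi)=\min_{q}\big\{\mathbb E_{w\sim q}L(w)+KL(q,\pi)\big\}=-\log\int e^{-L}\,d\pi .\tag{1.1}$$

The equality is the Donsker-Varadhan formula. Up to an additive constant, (1.1) is the cumulative logarithmic loss of the Bayesian predictor with unit Gaussian noise.

It also lower bounds the loss of online VI over any family $\mathcal Q$ containing $\pi$. Indeed, let $q_i$ minimise $\sum_{i'<i}\mathbb E_q\ell_{i'}+KL(q,\pi)$ over $\mathcal Q$, with minimum $P_i$. Then $P_1=0$ and $P_{i+1}\le P_i+\mathbb E_{q_i}\ell_i$, so $\sum_i\mathbb E_{q_i}\ell_i\ge P_{n+1}\ge\mathcal L(\pi)$.

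**Benchmarks.** Fix a rational $\kappa>0$ and let $\Theta_\kappa=[-1,1]^d\times[0,\kappa/n]^d$. For $\theta=(\mu,v)\in\Theta_\kappa$, put $\pi_\theta=\mathcal N(\mu,\mathrm{Diag}(v))$ and

$$\mathcal F(\theta)=\min_{m\in\mathbb R^d}\Big\{L(m)+\sum_{j=1}^d\frac{(m_j-\mu_j)^2}{2v_j}\Big\},$$

where $v_j=0$ forces $m_j=\mu_j$. A *configuration* is a pair $(a,f)$ with $a\ge1$ and $f:[0,\kappa]\to\mathbb R_+$ non-decreasing, $f(0)=0$. Its benchmark is

$$\mathcal B(\theta)=a\,\mathcal F(\theta)+\frac12\sum_{j=1}^d f(v_jh_j).$$

**Definition 1.1.** *A meta-learner* attains *$(a,f)$ at sample size $n$ if there are a polynomial $P$ and $\gamma>0$ such that, for all $d$, all $T$ and every fixed sequence of tasks,*

$$\mathbb E\sum_{t=1}^T\mathcal L_t(\pi_t)\le\inf_{\theta\in\Theta_\kappa}\sum_{t=1}^T\mathcal B_t(\theta)+P(d)\,T^{1-\gamma}.$$

Here and below, $P$, $\gamma$ and the meta-learner may depend arbitrarily on $n,\kappa,a,f$.

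**Definition 1.2.** *A meta-learner is* efficient *if it outputs a description of $\pi_t$ in randomised time polynomial in $T$ and its input length, and if this prior is* samplable. *This means that, given the description and an integer $M$, a fixed sampler draws a rational vector $w$ in time polynomial in $M$ and the description length, with $|\mathbb E\phi(w)-\int\phi\,d\pi_t|\le1/M$ for every $1$-Lipschitz $\phi:\mathbb R^d\to[0,1]$.*

Gaussian priors with rational mean and covariance are samplable.

## 1.2 Outline

Chapter 2 computes the meta objectives and proves the upper bounds. Chapter 3 builds a random task on which a high likelihood reveals a solution to a combinatorial constraint. Chapter 4 derives the lower bounds, the threshold and the rates. Chapter 5 concludes.

# Chapter 2. The KL Objective and its Convex Substitute

We first show that Meunier's regulariser is, up to a weight, the KL objective with the posterior variance frozen at the prior variance. We then describe one efficient and one inefficient meta algorithm.

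## 2.1 Closed forms

Let $\mathcal L^{MF}(\theta)$ be the minimum in (1.1) for $\pi=\pi_\theta$, with $q$ restricted to Gaussian Mean Field distributions. Define

$$\mathcal C(\theta)=\mathcal F(\theta)+\frac12\sum_j v_jh_j .$$

This is Meunier's meta objective at unit temperature, with the weight $h_j/2$ on $v_j$.

**Lemma 2.1.** *Let $r=y-X\mu$ and $K=X\,\mathrm{Diag}(v)X^\top$. Then*

$$\mathcal F(\theta)=\tfrac12r^\top(I+K)^{-1}r=\max_{\alpha\in\mathbb R^n}\Big\{\langle\alpha,r\rangle-\tfrac12\|\alpha\|^2-\tfrac12\sum_jv_j(X^\top\alpha)_j^2\Big\},\tag{2.1}$$

$$\mathcal L(\pi_\theta)\le\mathcal L^{MF}(\theta)=\mathcal F(\theta)+\frac12\sum_j\log(1+v_jh_j)\le\mathcal C(\theta).\tag{2.2}$$

*In particular, $\mathcal C$ is convex.*

*Proof.* Substituting $m_j=\mu_j+\sqrt{v_j}\,z_j$ and completing the square gives the first equality of (2.1). The maximum is reached at $\alpha=(I+K)^{-1}r$, which gives the second. Thus $\mathcal F$ is a maximum of affine functions of $\theta$.

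For $q=\mathcal N(m,\mathrm{Diag}(\sigma^2))$, the objective in (1.1) equals

$$L(m)+\frac12\sum_{j:v_j>0}\Big\{\frac{(m_j-\mu_j)^2}{v_j}+h_j\sigma_j^2+\frac{\sigma_j^2}{v_j}-1-\log\frac{\sigma_j^2}{v_j}\Big\}.$$

The optimal choice $\sigma_j^2=v_j/(1+v_jh_j)$ gives $\mathcal L^{MF}$, and the choice $\sigma_j^2=v_j$ gives $\mathcal C$. □

## 2.2 Two meta algorithms

Put $G=dn^2(d+2)^2$ and $D=d(2+\kappa)$. The first algorithm is projected Online Gradient Descent (Zinkevich, 2003) on the losses $\mathcal C_t$. The rounding step only keeps bit lengths polynomial.

> **Algorithm 1: Meta gradient descent on the convex substitute**
>
> **Init:** $\eta=D/(G\lfloor\sqrt T\rfloor)$. Divide each side of $\Theta_\kappa$ into $T$ equal parts and let $\theta_1$ be any point of this grid.
>
> **Loop** for $t=1,\dots,T$:
> 1. Output $\pi_{\theta_t}$ and receive $Z_t$.
> 2. Compute $\alpha=(I+K)^{-1}r$ at $\theta_t$.
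> 3. Set $\nabla_t=\big(-X^\top\alpha,\ \frac12(h-(X^\top\alpha)^2)\big)$, with a component-wise square.
> 4. Project $\theta_t-\eta\nabla_t$ on $\Theta_\kappa$ and let $\theta_{t+1}$ be a nearest grid point.

**Proposition 2.1.** *Algorithm 1 is deterministic and efficient, and*

$$\sum_{t=1}^T\mathcal L_t(\pi_{\theta_t})\le\min_{\theta\in\Theta_\kappa}\sum_{t=1}^T\mathcal C_t(\theta)+2DG\sqrt T.\tag{2.3}$$

*For every $n$, it attains every configuration such that $af(u)\ge u$ on $[0,\kappa]$.*

*Proof.* By (2.1), $\nabla_t$ is the gradient of $\mathcal C_t$ at $\theta_t$. We have $\|\alpha\|\le\|r\|\le\sqrt n(d+2)$, so $|(X^\top\alpha)_j|\le n(d+2)$ and $\|\nabla_t\|\le G$. The diameter of $\Theta_\kappa$ is at most $D$, and rounding moves a point by at most $D/T$. Hence, for $\theta\in\Theta_\kappa$,

$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-2\eta\langle\nabla_t,\theta_t-\theta\rangle+\eta^2G^2+2D^2/T .$$

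Summing and using convexity,

$$\sum_t\big(\mathcal C_t(\theta_t)-\mathcal C_t(\theta)\big)\le\frac{3D^2}{2\eta}+\frac{\eta TG^2}{2}\le2DG\sqrt T.$$

With (2.2), this proves (2.3). If $af(u)\ge u$ on $[0,\kappa]$, then, since $a\ge1$ and $L\ge0$,

$$\mathcal C(\mu,v/a)\le a\,\mathcal F(\mu,v)+\frac1{2a}\sum_jv_jh_j\le\mathcal B(\mu,v).\qquad\square$$

The second algorithm is standard **hierarchical Bayes**. Given a finite set $\Theta'\subset\Theta_\kappa$, let $\pi_t$ be the mixture of the $\pi_\theta$, $\theta\in\Theta'$, with weights proportional to $\exp(-\sum_{t'<t}\mathcal L_{t'}(\pi_\theta))$. Since $e^{-\mathcal L(\pi)}$ is linear in $\pi$, the losses telescope:

$$\sum_t\mathcal L_t(\pi_t)=-\log\Big(\frac1{|\Theta'|}\sum_{\theta\in\Theta'}e^{-\sum_t\mathcal L_t(\pi_\theta)}\Big)\le\min_{\theta\in\Theta'}\sum_t\mathcal L_t^{MF}(\theta)+\log|\Theta'|.\tag{2.4}$$

The gradient estimate above also shows that $\mathcal L^{MF}$ is $G$-Lipschitz. With a $1/(GT)$-net as $\Theta'$, this algorithm competes with the KL objective with factor one and overhead $1+2d\log(1+2DGT)$.

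**Conclusion of the chapter.** The KL objective is learnable with mixtures of exponentially many components. Any obstruction must therefore come from the running time or from the form of the priors.

# Chapter 3. A Hard Family of Regression Tasks

In the tasks of this chapter, each feature carries a weak copy of the label and a strong noise. The noise cancels between certain pairs of features. A prior that knows such pairs pays a logarithmic penalty. We show that a prior that does not know them pays the linear one.

## 3.1 Construction

A *constraint* $e$ consists of two disjoint sets $J^+,J^-\subset[d]$ and a colour $\mathrm{col}(j)$ for each of their elements. A pair $(j,j')\in J^+\times J^-$ *satisfies* $e$ if $\mathrm{col}(j)=\mathrm{col}(j')$. For $w\in\mathbb R^d$, put

$$\mathrm{Sat}_e(w)=\frac{\sum_{(j,j')\text{ satisfies }e}\;w_j^2w_{j'}^2}{\|w_{J^+}\|^2\,\|w_{J^-}\|^2},$$

with value $0$ if the denominator vanishes. This is the probability of satisfying $e$ when $j$ and $j'$ are drawn proportionally to the squared weights. Encoding constraints by cancelling vectors goes back to Arora et al. (1997), and decoding by squared weights is familiar from Håstad (2001).

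The *parameters* are positive integers $n,k$ and rationals $b>0$ and $\epsilon,\delta\in(0,1/4]$, with $2kb\epsilon\le1$. Write $\omega=1-\epsilon-\delta$ and $g=b\sqrt n$.

Take $k$ constraints $e_1,\dots,e_k$ with pairwise disjoint features and pairwise disjoint colours. Let $J$ be the union of the $2k$ sets $J_l^\pm$, and put $\tau_j=\pm1$ for $j\in J_l^\pm$. Draw independent uniform signs $s_j$, $z_{i,c}$ and $z'_{i,j}$, for $i\in[n]$, $j\in J$ and each colour $c$. The random task is

$$x_{i,j}=\begin{cases}s_j\big(\epsilon+\omega\tau_jz_{i,\mathrm{col}(j)}\big)+\delta z'_{i,j}&j\in J,\\0&j\notin J,\end{cases}\qquad y_i=2kb\epsilon .\tag{3.1}$$

All its entries are rational and lie in $[-1,1]$.

## 3.2 A good prior

**Lemma 3.1.** *Let $S\subset[d]$ meet each set $J_l^\pm$ in exactly one point. For $u\in(0,\kappa]$, put $\theta_S=(0,\frac un1_S)$ and*

$$U=a\big(2k^2g^2\delta^2+kg^2/u\big)+kf(u).$$

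*The following hold for every realisation of (3.1).*

*(i) If the $k$ pairs selected by $S$ satisfy their constraints, the vector $w^*_j=bs_j1\{j\in S\cap J\}$ has $L(w^*)\le2k^2g^2\delta^2$, and $\mathcal B(\theta_S)\le U$.*

*(ii) In any case, $\mathcal B(\theta_S)\le U+an/2$.*

*Proof.* At most $2k$ of the products $v_jh_j$ are non-zero, and each is at most $u$. The penalty is therefore at most $kf(u)$.

In case (i), the terms $z_{i,c}$ cancel within each pair, so $|y_i-\langle x_i,w^*\rangle|\le2kb\delta$. Take $m=w^*$ in the definition of $\mathcal F$. For (ii), take $m=0$, for which $L(0)\le n/2$. □

## 3.3 The likelihood of an arbitrary vector

Define

$$\beta=2k\omega g,\qquad\Lambda=\beta-\frac{3\beta^2}{2n}-\frac1{\epsilon^2},\qquad H=\delta^{-4}e^{3\beta^2/(2n)} .$$

These quantities do not depend on $d$ or on the sizes of the constraints.

**Proposition 3.1.** *For every $w\in\mathbb R^d$, the random task (3.1) satisfies*

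$$\mathbb E\,e^{-L(w)}\le e^{-\Lambda}+H\sum_{l=1}^k\mathrm{Sat}_{e_l}(w).$$

*Proof.* We may assume that $w$ is supported on $J$. Put $\tilde w=\omega\sqrt n\,w$. For each colour $c$, let $A_c$ be the sum of $s_j\tilde w_j$ over the features of colour $c$ with $\tau_j=1$. Let $B_c$ be the same sum over those with $\tau_j=-1$. All these variables are independent and symmetric. Put $W=\sum_c(A_c+B_c)$. Then $L(w)=\frac1{2n}\sum_i\xi_i^2$, where

$$\xi_i=\frac\epsilon\omega(\beta-W)-\sum_cz_{i,c}(A_c-B_c)-\frac\delta\omega\sum_jz'_{i,j}\tilde w_j .$$

*Step 1: averaging over the rows.* Given $s=(s_j)$, the $\xi_i$ are i.i.d., and each is a constant plus a Rademacher sum. Their second moment $Q$ satisfies $\mathbb E[\xi_i^4\mid s]\le3Q^2$. Since $\omega\le1$, we also have

$$Q\ge\epsilon^2(\beta-W)^2+\sum_c(A_c-B_c)^2+\delta^2\|\tilde w\|^2.\tag{3.2}$$

Let $\lambda=\min(1,2\beta/Q)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

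$$\mathbb E\big[e^{-\xi_i^2/(2n)}\mid s\big]\le\mathbb E\big[e^{-\lambda\xi_i^2/(2n)}\mid s\big]\le1-\frac{\lambda Q}{2n}+\frac{3\lambda^2Q^2}{8n^2}.$$

As $\lambda Q=\min(Q,2\beta)$, taking the $n$-th power gives

$$\mathbb E\big[e^{-L(w)}\mid s\big]\le e^{3\beta^2/(2n)}\big(e^{-\beta}+e^{-Q/2}\big).\tag{3.3}$$

We bound $\mathbb Ee^{-Q/2}$ according to the size of $\Gamma=\sum_cA_c^2B_c^2$.

*Step 2: the event $\Gamma>1$.* By independence,

$$\mathbb E\Gamma=\sum_l\|\tilde w_{J_l^+}\|^2\|\tilde w_{J_l^-}\|^2\,\mathrm{Sat}_{e_l}(w)\le\tfrac14\|\tilde w\|^4\sum_l\mathrm{Sat}_{e_l}(w).$$

By (3.2), $e^{-Q/2}\le e^{-\delta^2\|\tilde w\|^2/2}$. Moreover, $\frac14x^2e^{-\delta^2x/2}\le\delta^{-4}$ for $x\ge0$. Markov's inequality yields

$$\mathbb E\big[e^{-Q/2}1\{\Gamma>1\}\big]\le\delta^{-4}\sum_l\mathrm{Sat}_{e_l}(w).\tag{3.4}$$

*Step 3: the event $\Gamma\le1$.* Apply $\frac12\epsilon^2x^2\ge x-\frac1{2\epsilon^2}$ to $x=\beta-W$ in (3.2):

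$$e^{-Q/2}\le e^{-\beta+1/(2\epsilon^2)}\prod_ce^{-(A_c^2+B_c^2)/2}\,e^{A_c+B_c+A_cB_c}.$$

Condition on all the values $|A_c|,|B_c|$. They determine $\Gamma$, and the signs remain independent and uniform. For $A,B\ge0$ and independent uniform signs $\sigma,\sigma'$,

$$\begin{aligned}\mathbb E\,e^{\sigma A+\sigma'B+\sigma\sigma'AB}&=\cosh A\,\cosh B\,\cosh(AB)\,\big(1+\tanh A\,\tanh B\,\tanh(AB)\big)\\&\le\exp\big(\tfrac12A^2+\tfrac12B^2+\tfrac32A^2B^2\big),\end{aligned}$$

where we used $\cosh x\le e^{x^2/2}$ and $\tanh x\le x$. Therefore

$$\mathbb E\big[e^{-Q/2}1\{\Gamma\le1\}\big]\le e^{-\beta+1/(2\epsilon^2)+3/2}.\tag{3.5}$$

Combine (3.3), (3.4) and (3.5), and note that $1+e^{1/(2\epsilon^2)+3/2}\le e^{1/\epsilon^2}$ for $\epsilon\le1/4$. □

## 3.4 Choice of the parameters

**Lemma 3.2.** *Suppose that $af(u)<u$ for some $u\in(0,\kappa]$. Then for all large enough $n$ there are parameters with $\Lambda\ge U+3$.*

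*Proof.* Put $g_0=u/a$, so that $f(u)<g_0$. Let $1/\epsilon$ be a large integer, $k=\epsilon^{-3}$ and $\delta=1/k$. For any $n\ge k^2$, choose a rational $b$ with $(1-\epsilon)g_0\le g\le g_0$. Then $2kb\epsilon\le2g_0\epsilon\le1$ for small $\epsilon$, and

$$U\le k\big(g_0+f(u)\big)+2ag_0^2,\qquad\Lambda\ge2k(1-3\epsilon)g_0-6g_0^2-k\epsilon .$$

Hence $\Lambda-U\ge k\big(g_0-f(u)-(6g_0+1)\epsilon\big)-(2a+6)g_0^2$. This bound does not depend on $n$ and tends to infinity as $\epsilon\to0$. □

**Conclusion of the chapter.** Proposition 3.1 holds for each $w$, so it can be integrated against any prior. A prior whose expected meta loss is noticeably below $\Lambda$ must produce samples that satisfy the constraints with non-negligible probability.

# Chapter 4. Lower Bounds and the Exact Threshold

We now choose constraints that the meta-learner cannot satisfy. Against efficient meta-learners they come from an NP-hard problem. Against deterministic ones they are adapted to the current prior.

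## 4.1 Efficient meta-learners

Fix the parameters of Chapter 3 and a rational $\nu\in(0,1)$ with $\nu\le e^{-\Lambda}/(2kH)$. Let $R$ be given by Theorem A.1 for this $\nu$. Consider a Label Cover instance with vertex set $V$, edge set $E$ and maps $\Pi_e$.

The features are the elements of $[k]\times V\times[R]$, so that $d=k|V|R$. To draw a task, pick independently for each $l\in[k]$ a uniform edge $e=(o^+,o^-)$. It defines a constraint $e_l$ by

$$J_l^\pm=\{l\}\times\{o^\pm\}\times[R],\qquad\mathrm{col}(l,o^+,p)=(l,\Pi_e(p)),\qquad\mathrm{col}(l,o^-,p)=(l,p).$$

Then draw (3.1). Call $\mathcal D$ the resulting law. It can be sampled in polynomial time.

If a labelling $\phi$ satisfies all the edges, Lemma 3.1(i) applies to every task in the support of $\mathcal D$, with the same set

$$S=\{(l,o,\phi(o)):l\in[k],\ o\in V\}.\tag{4.1}$$

**Proposition 4.1.** *Each of the following statements implies NP = RP.*

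*(i) On every satisfiable instance, a randomised polynomial-time algorithm outputs a samplable prior $\pi$ with $\mathbb E\,e^{-\mathcal L_Z(\pi)}\ge e^{1-\Lambda}$, where $Z\sim\mathcal D$ is independent of $\pi$.*

*(ii) On every satisfiable instance, an efficient meta-learner run on i.i.d. tasks from $\mathcal D$ has $\mathbb E\sum_t\mathcal L_t(\pi_t)\le(\Lambda-2)T+P(d)T^{1-\gamma}$.*

*Proof.* (i) The function $w\mapsto e^{-L_Z(w)}$ is $\sqrt{nd}$-Lipschitz with values in $[0,1]$. Running the sampler with a polynomially large $M$ therefore gives a vector $w$, independent of $Z$, with $\mathbb Ee^{-L_Z(w)}\ge2e^{-\Lambda}$. By Proposition 3.1,

$$\frac1k\sum_l\mathbb E\,\mathrm{Sat}_{e_l}(w)\ge\frac{e^{-\Lambda}}{kH}\ge2\nu .$$

Pick $l$ uniformly. Independently for each vertex $o$, pick the label $p$ with probability proportional to $w_{l,o,p}^2$, or arbitrarily if all these weights vanish. The expected fraction of satisfied edges is at least $2\nu$, so this fraction exceeds $\nu$ with probability at least $\nu$. Accept exactly in that case.

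An instance in which no labelling satisfies more than a fraction $\nu$ of the edges is never accepted. Since $\nu$ is a constant, repetition and Theorem A.1 give NP = RP.

(ii) Take $T$ polynomial in $d$ with $P(d)T^{-\gamma}\le1$. Simulate the meta-learner and return $\pi=\pi_t$ for a uniform $t\in[T]$. As $Z_t$ is independent of $\pi_t$, we get $\mathbb E\mathcal L_Z(\pi)\le\Lambda-1$. Jensen's inequality gives (i). □

## 4.2 Deterministic meta-learners

**Proposition 4.2.** *Fix the parameters and $u\in(0,\kappa]$. There is a dimension $d$ with the following property. For every $T$ and every deterministic meta-learner whose priors are Gaussian, with arbitrary mean and covariance, some sequence of tasks satisfies*

$$\sum_t\mathcal L_t(\pi_t)\ge(\Lambda-1)T,\qquad\inf_{\theta\in\Theta_\kappa}\sum_t\mathcal B_t(\theta)\le(U+1)T .$$

*Proof.* Choose integers $N$ and $R$ with $6kHN^{-1/12}\le e^{-\Lambda}$ and $R\ge aknN$. The features are the triples $(l,\pm,p)$ with $l\in[k]$ and $p\in[R]$. Thus $d=2kR$.

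We build the tasks one at a time. Given $\pi_t$, let $w\sim\pi_t$. For each $l$, collect $N$ labels $p$ with the largest values of $\mathbb Ew_{l,+,p}^2$. Let $I_t$ be the union of these $k$ sets.

The constraint $e_l$ has $J_l^\pm=\{(l,\pm,p):p\in[R]\}$. The features $(l,+,p)$ and $(l,-,p)$ share a colour when $p\notin I_t$, and no other features share a colour. Then

$$\mathrm{Sat}_{e_l}(w)\le\max_{p\notin I_t}\frac{w_{l,+,p}^2}{\|w_{J_l^+}\|^2},$$

and Lemma A.1 bounds the expectation of the right-hand side by $6N^{-1/12}$.

Integrating Proposition 3.1 against $\pi_t$ gives $\mathbb Ee^{-\mathcal L_Z(\pi_t)}\le2e^{-\Lambda}$. Some realisation of (3.1) therefore has $\mathcal L_Z(\pi_t)\ge\Lambda-1$. We take it as $Z_t$. Since the meta-learner is deterministic, this defines a fixed sequence.

Some label $p^*$ belongs to $I_t$ for at most $TkN/R\le T/(an)$ values of $t$. Let $S=\{(l,\pm,p^*):l\in[k]\}$. Apply Lemma 3.1(ii) to these tasks and Lemma 3.1(i) to the others. This gives $\sum_t\mathcal B_t(\theta_S)\le TU+T/2$. □

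## 4.3 The threshold

**Theorem 4.1** (Attainable configurations)**.** *Fix a rational $\kappa>0$ and a configuration $(a,f)$.*

*1. If $af(u)\ge u$ for all $u\in[0,\kappa]$, Algorithm 1 attains $(a,f)$ at every sample size.*

*2. Otherwise, for every large enough sample size:*

- *no efficient meta-learner attains $(a,f)$, unless NP = RP;*
- *no deterministic meta-learner with Gaussian priors attains $(a,f)$, whatever its running time.*

*Proof.* Point 1 is Proposition 2.1. For point 2, take the parameters of Lemma 3.2, so that $U\le\Lambda-3$.

On a satisfiable instance, the set (4.1) gives $\sum_t\mathcal B_t(\theta_S)\le UT$ for all tasks drawn from $\mathcal D$. An efficient meta-learner attaining $(a,f)$ would thus satisfy Proposition 4.1(ii).

By Proposition 4.2, a deterministic meta-learner with Gaussian priors exceeds the benchmark by at least $T$ in a fixed dimension. This contradicts Definition 1.1 for large $T$. □

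**Corollary 4.1** (The price of the KL objective)**.** *For $a\ge1$, consider the guarantee*

$$\mathbb E\sum_{t=1}^T\mathcal L_t(\pi_t)\le a\min_{\theta\in\Theta_\kappa}\sum_{t=1}^T\mathcal L^{MF}_t(\theta)+P(d)T^{1-\gamma}.$$

*Algorithm 1 satisfies it with $a=\rho(\kappa)$. If $a<\rho(\kappa)$, both impossibility statements of Theorem 4.1 apply to it for all large enough $n$.*

*Proof.* By (2.2), this is the configuration with $f(u)=a\log(1+u)$. By concavity, $a^2\log(1+u)\ge u$ holds on $[0,\kappa]$ if and only if it holds at $u=\kappa$. □

**Comments on the threshold.** With $a=1$, Theorem 4.1 says that the linear penalty cannot be lowered at any point, within our family of configurations. Corollary 4.1 says that any other efficient use of the KL divergence has a worst-case factor no better than that of Algorithm 1, unless NP = RP. The unconditional part covers deterministic gradient, natural gradient and EM updates of a Gaussian prior, in any parametrisation.

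**Comments on the batch problem.** The law $\mathcal D$ is generated by $O(|E|^k)$ equally likely outcomes, so its tasks can be listed in polynomial time. Fix $1\le a<\rho(\kappa)$ and take the parameters above. On satisfiable instances, the minimum of the average of $\mathcal L^{MF}$ over the list is at most $U/a$.

If no labelling satisfies more than a fraction $\nu$ of the edges, then $\mathbb E\,\mathrm{Sat}_{e_l}(w)\le\nu$ for all $w$. Proposition 3.1 and Jensen's inequality show that every prior has average loss at least $\Lambda-1>U$. Approximating $\min_{\Theta_\kappa}\sum_t\mathcal L_t^{MF}$ within the factor $a$ is therefore NP-hard.

## 4.4 Consequences for the rates

Call a stream *sparse* if there is a set $S\subset[d]$ with two properties. In each task, at most two columns indexed by $S$ are non-zero. Some $w_t\in[-1,1]^d$ supported on these columns has $L_t(w_t)\le1$. On such streams, $\sum_t\mathcal L_t(\pi_t)$ is within $T$ of the meta regret $\sum_t(\mathcal L_t(\pi_t)-\min L_t)$.

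**Theorem 4.2** (Optimal efficient rate on sparse streams)**.**

*1. On every sparse stream, hierarchical Bayes over the $2^d$ priors $\mathcal N(0,\mathrm{Diag}(1_S))$ pays at most $(2+\log(1+n))T+d\log2$.*

*2. On every sparse stream, Algorithm 1 with $\kappa=n$ pays at most $(2\sqrt n+1)T+2DG\sqrt T$.*

*3. For large enough $n$, unless NP = RP, no efficient meta-learner pays in expectation at most $(2\sqrt n-4n^{1/3})T+P(d)T^{1-\gamma}$ on all sparse streams.*

*Proof.* For $\theta=(0,\bar v1_S)$ we have $\mathcal F_t(\theta)\le1+1/\bar v$. Hence

$$\mathcal L_t^{MF}(\theta)\le1+\frac1{\bar v}+\log(1+n\bar v),\qquad\mathcal C_t(\theta)\le1+\frac1{\bar v}+n\bar v.\tag{4.2}$$

Take $\bar v=1$ in (2.4) for point 1, and $\bar v=n^{-1/2}$ in (2.3) for point 2.

For point 3, take $k=b=1$, $\delta=1/n$ and $\epsilon=1/\lceil n^{1/6}\rceil$. On satisfiable instances, Lemma 3.1(i) gives $L(w^*)\le2/n$, so every stream drawn from $\mathcal D$ is sparse. Moreover, $\Lambda\ge2\sqrt n-3n^{1/3}-O(n^{1/6})$. For large $n$, Proposition 4.1(ii) applies. □

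The meta loss (1.1) charges for posterior variance. One could hope to escape the lower bound by predicting with the posterior mean and tuning the temperature. For Gaussian priors, this does not restore the logarithmic rate.

Let $m_i$ be the posterior mean under a Gaussian prior $\pi$ after $i-1$ points of a task $Z$, and put

$$\mathcal R_Z(\pi)=\sum_i\ell_i(m_i)-\min_wL(w).$$

This is the regret of online ridge regression. Changing the temperature of a task amounts to rescaling the covariance of $\pi$, which we leave unrestricted.

**Theorem 4.3** (Point predictions)**.** *Let $n$ be large enough. Consider i.i.d. tasks of size $2n$ from a finitely supported law under which some prior $\mathcal N(0,\mathrm{Diag}(1_S))$ has expected regret at most $16+8\log(1+n)$. Unless NP = RP, no efficient meta-learner with Gaussian priors satisfies, for all such laws,*

$$\mathbb E\sum_{t=1}^T\mathcal R_t(\pi_t)\le\frac{T\sqrt n}{8000}+P(d)T^{1-\gamma}.$$

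*Proof.* Take $\mathcal D$ as in point 3 of Theorem 4.2, for a satisfiable instance. Replace each task $Z$ by the doubled task $\tilde Z$ of Lemma A.2.

Under $\mathcal N(0,\mathrm{Diag}(1_S))$, each $\langle x_i,w\rangle$ has variance at most $2$. By Lemma A.2(ii) and (4.2), the law of $\tilde Z$ meets the hypothesis of the theorem.

Suppose that such a meta-learner exists. Run it on doubled tasks, with a polynomial $T$ such that $P(d)T^{-\gamma}\le1$, and let $\pi=\pi_t$ for a uniform $t$. Since $\min L_Z\le1$, Lemma A.2(i) gives

$$\mathbb E\min\big(\mathcal L_Z(\pi),n/2\big)\le2000\Big(\frac{\sqrt n}{8000}+2\Big)\le\frac{\sqrt n}2$$

for large $n$. By Markov's inequality, $\mathcal L_Z(\pi)\le\sqrt n$ with probability at least $1/2$. Thus $\mathbb Ee^{-\mathcal L_Z(\pi)}\ge\frac12e^{-\sqrt n}\ge e^{1-\Lambda}$, and Proposition 4.1(i) applies. □

# Chapter 5. Conclusion

Meunier introduced his regulariser as a convex replacement for the KL divergence. For linear regression with large enough $n$, it is optimal once its linear term is weighted by the squared column norms. It gives the smallest attainable penalty in our family and the exact factor $\sqrt{\kappa/\log(1+\kappa)}$. This holds among efficient meta-learners unless NP = RP, and unconditionally among deterministic meta-learners with Gaussian priors.

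Several questions remain open. Our lower bounds do not cover methods that adapt the prior to the inputs of the current task, since such methods could search for cancelling features directly. For point predictions we treat only Gaussian priors with exact posterior means, and we do not identify the optimal constant. Finally, our instances are worst-case ones. It would be useful to know which conditions on the designs make the KL objective efficiently learnable.

# Appendix A. Technical Results

## A.1 Label Cover

An instance is a bipartite multigraph $(V,E)$ with a map $\Pi_e:[R]\to[R]$ for each edge $e=(o^+,o^-)$. A labelling $\phi:V\to[R]$ satisfies $e$ if $\Pi_e(\phi(o^+))=\phi(o^-)$. The instance is *satisfiable* if some labelling satisfies all the edges.

**Theorem A.1** (Arora et al., 1998; Raz, 1998)**.** *For every $\nu\in(0,1)$ there is an integer $R$ such that it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies at most a fraction $\nu$ of the edges.*

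## A.2 Small coordinates of a Gaussian vector

**Lemma A.1.** *Let $Y$ be a Gaussian vector, possibly degenerate and not centred. Let $I$ contain $N$ indices with the largest values of $\mathbb EY_p^2$. With the conventions $0/0=0$ and $\max\emptyset=0$,*

$$\mathbb E\max_{p\notin I}\frac{Y_p^2}{\|Y\|^2}\le6N^{-1/12}.$$

*Proof.* We may assume $\mathbb E\|Y\|^2=1$. For $p\notin I$ we have $\mathbb EY_p^2\le1/N$ and $\mathbb EY_p^4\le3(\mathbb EY_p^2)^2$. Hence $\sum_{p\notin I}\mathbb EY_p^4\le3/N$, and

$$\mathbb P\Big(\max_{p\notin I}Y_p^2>N^{-1/3}\Big)\le3N^{-1/3}.$$

For $\zeta\sim\mathcal N(m,\sigma^2)$ and $\lambda>0$, the inequality $e^{-x}\le1/(1+x)$ gives

$$\mathbb Ee^{-\lambda\zeta^2/2}=(1+\lambda\sigma^2)^{-1/2}\exp\Big(-\frac{\lambda m^2}{2(1+\lambda\sigma^2)}\Big)\le(1+\lambda\mathbb E\zeta^2)^{-1/2}.$$

In an eigenbasis of the covariance the coordinates of $Y$ are independent, so $\mathbb Ee^{-\lambda\|Y\|^2/2}\le(1+\lambda)^{-1/2}$. With $\lambda=N^{1/6}$, Markov's inequality gives $\mathbb P(\|Y\|^2\le N^{-1/6})\le2N^{-1/12}$.

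Outside these two events the ratio is at most $N^{-1/6}$, and it is always at most one. □

## A.3 From the meta loss to point predictions

Given a task $Z$ of size $n$ with labels in $[-1,1]$, we define a random task $\tilde Z$ of size $2n$. Independently for each $i$, draw $p\in[n]$ with $\mathbb P(p=p_0)=2^{-p_0}$ for $p_0\ge2$ and the remaining mass at $1$. With a uniform sign, put

$$\mathsf s=\pm\frac{2^{1-p}}{1+4^{-p}},\qquad\mathsf c=\frac{1-4^{-p}}{1+4^{-p}},$$

so that $\mathsf s^2+\mathsf c^2=1$. Replace $(x_i,y_i)$ by the point $(\mathsf sx_i,\ \mathsf sy_i+\mathsf c)$ followed by the point $(\mathsf cx_i,\ \mathsf cy_i-\mathsf s)$. The new labels lie in $[-2,2]$.

**Lemma A.2.** *Let $\pi$ be Gaussian, and take expectations over the doubling only.*

*(i) $\mathbb E\,\mathcal R_{\tilde Z}(\pi)\ge\frac1{2000}\min\big(\mathcal L_Z(\pi),n/2\big)-\min L_Z$.*

*(ii) If each $\langle x_i,w\rangle$ has variance at most $2$ under $\pi$, then $\mathbb E\,\mathcal R_{\tilde Z}(\pi)\le8\mathcal L_Z(\pi)$.*

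*Proof.* The two losses of pair $i$ add up to $\ell_i(w)+\frac12$. Hence $\min L_{\tilde Z}=\min L_Z+n/2$, and the posterior before pair $i$ equals the posterior $\mathcal N(m_i,\Sigma_i)$ before point $i$ of $Z$. Put $r_i=y_i-\langle x_i,m_i\rangle$ and $u_i=x_i^\top\Sigma_ix_i$. The chain rule for the Gaussian marginal likelihood gives

$$2\mathcal L_Z(\pi)=\sum_i\Big\{\frac{r_i^2}{1+u_i}+\log(1+u_i)\Big\}.\tag{A.1}$$

Drop the index $i$. By the Gaussian update formula, the two residuals on the pair are

$$\mathsf sr+\mathsf c\qquad\text{and}\qquad\frac{\mathsf cr-\mathsf s(1+u)}{1+\mathsf s^2u}.$$

Averaged over the sign of $\mathsf s$, the sum of their squares is $1+\Delta$, where

$$\Delta=\Big(\mathsf s^2+\frac{\mathsf c^2}{(1+\mathsf s^2u)^2}\Big)r^2+\mathsf s^2(2\chi+\chi^2),\qquad\chi=\frac{\mathsf c^2u}{1+\mathsf s^2u}.$$

Therefore

$$\mathbb E\,\mathcal R_{\tilde Z}(\pi)=\frac12\sum_i\mathbb E\Delta_i-\min L_Z.\tag{A.2}$$

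(i) With probability at least $1/2$ we have $p=1$, that is $\mathsf s^2=16/25$ and $\mathsf c^2=9/25$. The first term of $\Delta$ thus has expectation at least $8r^2/25$. For the second term we distinguish three cases.

- If $u\le1$, the event $p=1$ contributes at least $u/10$.
- If $4^{p_0-1}<u\le4^{p_0}$ with $p_0\in[n]$, consider the event $p=p_0$. On it, $\mathsf s^2\ge4^{-p_0}$, $\mathsf s^2u\le4$ and $\mathsf c^2\ge9/25$, so $\chi\ge9u/125$. It contributes at least $8^{-p_0}(9u/125)^2\ge\sqrt u/2000$.
- If $u>4^n$, the expectation is at least $2^n/2000$, because $\chi$ is non-decreasing in $u$.

Since $\log(1+u)\le\min(u,\sqrt u)$, in all cases

$$\mathbb E\Delta\ge\frac1{2000}\Big(r^2+\min\big(\log(1+u),n\big)\Big).$$

Sum over $i$ and use (A.1) and (A.2).

(ii) Posterior variances are at most prior variances, so $\chi\le u\le2$. Then

$$\Delta\le r^2+4u\le8\Big\{\frac{r^2}{1+u}+\log(1+u)\Big\}.$$

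Conclude with (A.1), (A.2) and $\min L_Z\ge0$. □
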